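# On the Approximation Threshold of the Sample Mean of Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how well the sample mean of $k\ge3$ graphs can be approximated when pairs of graphs can be matched optimally. The threshold is exactly $2-1/(k-1)$. An algorithm using $O(k^2+k/\varepsilon)$ matchings comes within $\varepsilon$ of this factor. Every smaller factor is NP-hard for each fixed $k$, even on vertex-weighted trees of bounded height, where matching takes polynomial time.**

## I. Introduction

A sample mean summarizes a collection of graphs by one graph, and central clustering computes such a summary in every iteration. Building on the median graph [2], Jain and Obermayer [1] showed that a sample mean is an ordinary average of suitably aligned weight matrices. They traced its intractability to pairwise graph matching and proposed algorithms that use matching as a subroutine. Many other methods share this design [3]. This raises a basic question: if the matching problem were solved, how well could we average?

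Exact averaging is known to stay hard in some spaces with easy matching, such as vectors modulo sign [4] and Wasserstein space [5]. On the positive side, the best sample graph is within a factor 2 of the optimum. The same factor holds for alignment to a random reference in optimal transport [6]. For $k$ point sets with squared Euclidean costs, Kuroki and Matsui [7] improved the factor $4-6/k$ of [8] to $5/2-3/k$, which is below 2 only for $k\le5$. The familiar factor $2-2/k$ of star alignment [8], [9] needs the triangle inequality, which squared distances violate.

This paper answers the question for every sample size $k\ge 3$. The best possible factor is

$$\alpha_k=2-\frac1{k-1}.$$

Theorem 1 approaches $\alpha_k$ with few matchings, and Theorem 2 shows that any smaller factor is NP-hard on a class of trees that can be matched efficiently. Two such trees can be averaged exactly, while the threshold is $3/2$ for three trees and $5/3$ for four. To our knowledge, the threshold was not previously known for any $k\ge3$.

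## II. The basic approach

This section explains the two bounds informally.

Choose one sample graph as a reference and align the others to it. The result is poor when their displacements from the reference point in opposing directions. We therefore let each graph range over the convex hull of its representations, and we penalize the scatter of the non-reference graphs. This convex problem can be solved by matchings alone. One further round of matchings gives an alignment whose cost is at most the relaxed value.

Convex relaxation followed by rounding is the strategy of [7], whose factor for point sets equals ours at $k=3$. The penalty used here gives a smaller factor for all $k\ge4$, and the method needs no description of the convex hulls.

The lower bound hides an alignment in which all squared distances are about 1. If the hidden alignment is absent, then in almost every part of the trees at most $k-1$ pairs can have squared distance noticeably below $2+1/(k-1)$. The average over all pairs is then at least about $\alpha_k$. To obtain these distances, we glue regular simplices at their vertices. Simplices with a common vertex have opposite faces that are translates of each other, and nearly orthogonal altitudes.

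## III. $\mathcal T$-spaces and matchings

We use the framework of [1]. Proofs not given in the text are in the appendix.

Let $\mathcal T$ be a group of permutation matrices acting on $\mathbb R^N$. Its orbits are called *structures* and form a *$\mathcal T$-space*, with metric

$$D(X,Y)=\min_{x\in X,\;y\in Y}\|x-y\|.$$

All elements of $X$ have the same norm, written $\|X\|$. Weighted graphs of order $n$ are the orbits of $n\times n$ weight matrices under renumbering of the vertices. Vertex weights lie on the diagonal. All input weights are rational.

A *sample mean* of $X_1,\dots,X_k$ minimizes

$$F(M)=\sum_{i=1}^kD(M,X_i)^2 .$$

The minimum is denoted by $F^*$. A *matching* is one call of a routine $\operatorname{match}(x,X_j)$ that returns an element of $X_j$ nearest to the vector $x$. Equivalently, it maximizes $\langle x,\cdot\rangle$ over $X_j$, and hence over the convex hull of $X_j$.

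An *alignment* is a tuple $y=(y_1,\dots,y_k)$ with $y_i\in X_i$. Its cost is

$$S(y)=\sum_{i<j}\|y_i-y_j\|^2,$$

and the least cost is $S^*$. Let $M_y$ be the structure represented by the average $\bar y$. The identity $\sum_i\|m-y_i\|^2=k\|m-\bar y\|^2+S(y)/k$ gives

$$F^*=S^*/k,\qquad F(M_y)\le S(y)/k. \tag{1}$$

This is a form of Theorems 3 and 4 of [1].

## IV. Approximating the sample mean

### A. An algorithm

Put $\kappa=k-1$. Fix a reference index $r$ and a representation $x\in X_r$. For $j\ne r$, let $v_j$ range over the convex hull of $X_j$, and let $\bar v$ be the average of these $\kappa$ vectors. Define

$$c_j(v_j)=\|x\|^2+\|X_j\|^2-2\langle x,v_j\rangle,$$

$$\Phi_r(v)=\kappa\sum_{j\ne r}c_j(v_j)+\sum_{j\ne r}\|v_j-\bar v\|^2 .$$

The function $c_j$ is affine and equals $\|v_j-x\|^2$ on $X_j$. Thus $\Phi_r$ is convex. Lines 02–05 below minimize it by the Frank–Wolfe method [10], and lines 06–08 round the result.

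**Algorithm 1** (Relaxed reference alignment)

01 set $v_j:=\operatorname{match}(x,X_j)$ for all $j\ne r$

02 **for** $t=0,\dots,t_{\max}-1$ **do**

03 $\quad$ set $s_j:=\operatorname{match}\big(x-(v_j-\bar v)/\kappa,\;X_j\big)$ for all $j\ne r$

04 $\quad$ set $v':=v+\frac2{t+2}(s-v)$

05 $\quad$ **if** $\Phi_r(v')<\Phi_r(v)$ **then** set $v:=v'$

06 set $v_r:=x$

07 **for** each $j\ne r$ in turn **do**

08 $\quad$ set $v_j:=\operatorname{match}\big(\frac1\kappa\sum_{l\ne j}v_l,\;X_j\big)$

09 **return** $y^{(r)}:=(v_1,\dots,v_k)$

*Theorem 1:* Let $X_1,\dots,X_k$ be a sample from any $\mathcal T$-space, with $k\ge3$. Let $\varepsilon>0$ and $t_{\max}=\lceil128/(k\varepsilon)\rceil$. Each run of Algorithm 1 uses at most $3k+128/\varepsilon$ matchings, and

$$\frac1k\sum_{r=1}^kS\big(y^{(r)}\big)\le(\alpha_k+\varepsilon)\,S^* .$$

In particular, the cheapest of the $k$ alignments satisfies $F(M_y)\le(\alpha_k+\varepsilon)F^*$. Apart from the matchings, the running time is polynomial in the input size and $1/\varepsilon$.

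A single run with a random reference has the same guarantee in expectation. For fixed $\varepsilon$, its number of matchings is linear in $k$, as for the incremental algorithm of [1].

### B. A matching lower bound

A *tree sample* consists of $k$ graphs on the same underlying tree $T$ of order $n$. Every edge has weight 1, and the vertex weights lie in $[0,1/(kn)]$. Matching is no obstacle for such samples.

*Proposition 1:* For a tree sample the following statements hold.

1) We have $S^*<1/(2n)$, and every optimal alignment superimposes the $k$ copies of $T$. Hence the sample has the same means in the $\mathcal T$-space $\mathbb R^n/\operatorname{Aut}(T)$ of vertex weights as in graph space.
2) In $\mathbb R^n/\operatorname{Aut}(T)$, every matching takes polynomial time.
3) If a graph $M$ satisfies $F(M)<1/4$, then $F(M)$ can be computed in polynomial time.

*Theorem 2:* For every $k\ge3$ and $\varepsilon>0$ there is a constant $H$ such that the following problem is NP-hard. Given a tree sample of $k$ graphs of height at most $H$ and a rational $c>0$, distinguish

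$$F^*\le c\qquad\text{from}\qquad F^*>(\alpha_k-\varepsilon)\,c .$$

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a graph $M$ with $F(M)\le(\alpha_k-\varepsilon)F^*$ for all such samples.

### C. Consequences

Assume $\mathrm P\ne\mathrm{NP}$. On tree samples, the infimum of the factors attainable in polynomial time is exactly $\alpha_k$. By Proposition 1, the same threshold holds for polynomial-time methods that work in every $\mathcal T$-space with a matching routine. Since $\alpha_k\to2$, no constant below 2 is attainable for all sample sizes.

Theorem 1 also applies to $k$ point sets of equal size, where a matching is a linear assignment problem. For multidimensional assignment with squared Euclidean costs, it improves on both 2 and $5/2-3/k$ for every $k\ge4$.

## V. Construction of the hard samples

This section states the five lemmas behind Theorem 2.

### A. Block systems

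A *system of height $h$* consists of the following data.

- A product $\Lambda=\Omega_1\times\dots\times\Omega_h$ of finite sets. It is the leaf set of the rooted tree $\Theta$ of all prefixes.
- The *terminals* $(i,\ell)$ with $i\in[k]$ and $\ell\in\Lambda$. We call $i$ the *color*.
- A family of *blocks*, each containing one terminal of every color.

The *incidence graph* $\Gamma$ joins each block to its $k$ terminals.

An *arrangement* is a tuple $(\sigma_1,\dots,\sigma_k)$ of automorphisms of the rooted tree $\Theta$. Its *column* at $\ell\in\Lambda$ consists of the terminals $(i,\sigma_i(\ell))$, $i\in[k]$. A column is *scattered* if no block contains three of its terminals.

The system is *solvable* if some arrangement makes every column a block. It is *$\eta$-frustrated* if every arrangement has at least $(1-\eta)|\Lambda|$ scattered columns.

*Lemma 1:* For $k\ge3$ and $\eta\in(0,1)$ there are constants $h,\Delta$ such that it is NP-hard to distinguish solvable from $\eta$-frustrated systems. This holds for systems of height $h$ with $|\Omega_1|\ge2$ and all degrees in $\Gamma$ at most $\Delta$.

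A *lift* is given by a finite set $\Omega$ and a permutation $\pi_e$ of $\Omega$ for each edge $e$ of $\Gamma$. Its leaf set is $\Lambda\times\Omega$. Every node $u$ of $\Gamma$ has copies $(u,\omega)$, $\omega\in\Omega$. If $e$ joins the block $z$ to the terminal $a$, then the block $(z,\omega)$ contains $(a,\pi_e(\omega))$.

*Lemma 2:* Lifts preserve solvability, $\eta$-frustration and degrees, and they do not decrease the girth. For fixed $g$ and $\Delta$, a lift of girth greater than $g$ with $|\Omega|$ constant can be computed in polynomial time.

### B. Geometry of the terminals

Put $\beta=2+1/(k-1)$. The next lemma is the source of the exact constant.

*Lemma 3:* Fix $k,\Delta,L$ and $\eta>0$. Given a system with degrees at most $\Delta$ and girth greater than $L$, one can compute in polynomial time a lift and a vector $\xi(a)\in\mathbb Q^d$ for each of its terminals. Here $|\Omega|$ and $d$ are constants. Terminals $a,b$ of different colors satisfy:

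1) $\|\xi(a)-\xi(b)\|^2\le1+\eta$ if they lie in a common block;
2) $\|\xi(a)-\xi(b)\|^2\ge1-\eta$ if a path of length at most $L$ joins them;
3) $\|\xi(a)-\xi(b)\|^2\ge\beta-\eta$ if such a path contains a terminal of a third color.

Call two terminals of colors $i\ne j$ *linked* if they are joined by a path of length at most $L$ whose terminals all have color $i$ or $j$.

*Lemma 4:* If the girth exceeds $kL$, then a scattered column contains at most $k-1$ linked pairs.

It remains to separate terminals that are far apart in $\Gamma$. For multisets $P,Q$ of equally many vectors, let $\operatorname{cost}(P,Q)$ be the least sum of squared distances over all bijections between them. The following lemma uses cheap transport along subdivided edges, an idea of Andoni, Naor and Neiman [11].

*Lemma 5:* Fix $L\ge1$. For any graph $\Gamma$ with node set $V$, one can compute in polynomial time multisets $P_u\subset\mathbb Q^V$, $u\in V$, of equal size such that

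1) $\operatorname{cost}(P_u,P_v)\le8/L$ if $u$ and $v$ are adjacent;
2) $\operatorname{cost}(P_u,P_v)\ge4$ if no path of length at most $L$ joins $u$ and $v$.

## VI. Conclusion

The sample mean of graphs has a source of difficulty that is independent of graph matching. With optimal matchings available, the approximation threshold for $k$ graphs is $2-1/(k-1)$, and a short algorithm approaches it. The lower bound uses trees whose height depends on $k$ and $\varepsilon$. It does not decide whether $\alpha_k$ is also the threshold for $k$ point sets.

## Appendix

### A. Proofs for Section IV

*Proof of Theorem 1:* A run makes $\kappa(t_{\max}+2)\le3k+128/\varepsilon$ matchings. Its iterates are convex combinations of representations, with coefficients of polynomial bit length. We prove the approximation bound in three steps.

*Step 1: the relaxed optimum.* Let $y$ be an optimal alignment. After applying one element of $\mathcal T$ to all its components, we may assume $y_r=x$. Then

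$$\min\Phi_r\le\kappa\sum_{j\ne r}\|y_j-y_r\|^2+\frac1\kappa\sum_{\substack{j<l\\ j,l\ne r}}\|y_j-y_l\|^2 .$$

As $r$ varies, each pair occurs twice in the first sum and $k-2$ times in the second. Hence

$$\frac1k\sum_r\min\Phi_r\le\frac1k\Big(2\kappa+\frac{k-2}{\kappa}\Big)S^*=\alpha_kS^*. \tag{2}$$

*Step 2: convergence.* Put $R_r^2=\sum_{j\ne r}D(X_r,X_j)^2$. Then $\sum_jc_j(v_j)\ge R_r^2$ on the whole domain. After line 01 we have $\Phi_r(v)\le(\kappa+1)R_r^2$, and $\Phi_r$ never increases. So every iterate satisfies

$$\sum_{j\ne r}\|v_j-\bar v\|^2\le R_r^2 .$$

Let $b_j=x-(v_j-\bar v)/\kappa$ be the target in line 03. The gradient of $\Phi_r$ with respect to $v_j$ is $-2\kappa b_j$. Thus $s$ minimizes the linearization of $\Phi_r$ over the domain. Moreover,

$$\|s_j-x\|\le\|s_j-b_j\|+\|b_j-x\|\le D(X_r,X_j)+2\|b_j-x\| .$$

The tuple $s$ is therefore within $R_r+2R_r/\kappa\le2R_r$ of $(x,\dots,x)$. By convexity the same holds for every iterate, so $\|s-v\|\le4R_r$.

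Let $g_t$ be the value of $\Phi_r(v)-\min\Phi_r$ after $t$ iterations. The quadratic part of $\Phi_r$ is at most the squared norm. With $\gamma=2/(t+2)$, convexity gives

$$g_{t+1}\le(1-\gamma)g_t+16\gamma^2R_r^2 .$$

Since $g_0\le R_r^2$, induction yields $g_t\le64R_r^2/(t+2)$. Also $\sum_rR_r^2\le2S^*$. The final gap, averaged over $r$, is thus at most

$$\frac{128\,S^*}{k(t_{\max}+2)}\le\varepsilon S^*. \tag{3}$$

*Step 3: rounding.* The function

$$\hat S(v_1,\dots,v_k)=\sum_{i<j}\big(\|X_i\|^2+\|X_j\|^2-2\langle v_i,v_j\rangle\big)$$

agrees with $S$ on alignments and is affine in each argument. Line 08 minimizes it in one argument, so it cannot increase $\hat S$.

Consider the tuple after line 06 and write $u_j=v_j-x$. The term of $\hat S$ for the pair $\{r,j\}$ is $c_j(v_j)$. The term for $j,l\ne r$ is $c_j(v_j)+c_l(v_l)-2\langle u_j,u_l\rangle$. With all sums over $j\neq r$, we obtain

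$$\hat S=\kappa\sum c_j(v_j)+\sum\|u_j\|^2-\Big\|\sum u_j\Big\|^2=\Phi_r(v)-\kappa(\kappa-1)\|\bar v-x\|^2 .$$

Hence $S(y^{(r)})\le\Phi_r(v)$. The theorem follows from (1), (2) and (3). ■

*Proof of Proposition 1:*

1) An alignment that superimposes the trees costs at most $\binom k2n/(kn)^2<1/(2n)$. Any other alignment pairs an edge with a non-edge and costs at least 1.

2) Choose a root in one copy of $T$ and try every vertex as its image in the other. The cheapest isomorphism between two rooted subtrees costs the squared weight difference of their roots, plus the value of an optimal assignment between the subtrees of their children. The cost is infinite if no isomorphism exists. Working upward from the leaves requires polynomially many assignment problems.

3) Under an optimal matching of $X_i$ to $M$, corresponding entries differ by less than $1/2$. Rounding the off-diagonal entries of $M$ therefore gives a copy of $T$, and all optimal matchings are isomorphisms onto this copy. These isomorphisms have equal off-diagonal cost, so part 2 applies. ■

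*Proof of Theorem 2:* Choose a rational $\eta\in(0,1)$ with

$$(1-\eta)(\alpha_k-\eta)>(\alpha_k-\varepsilon)(1+2\eta),$$

and put $L=\lceil32/\eta\rceil$. Start with a system from Lemma 1. Lift it to girth greater than $kL$ by Lemma 2, and lift it again by Lemma 3. Below, $\Lambda$, $\Theta$ and $\Gamma$ refer to the resulting system. Apply Lemma 5 to $\Gamma$.

*The trees.* Let $K$ be an integer greater than twice the absolute value of every coordinate occurring in the vectors $\xi(a)$ and the multisets $P_u$. A vertex *stores* a vector $(x_1,\dots,x_m)$ if it has $m$ pendant leaves with weights $jK+x_j$, $j\in[m]$. These weights are positive and increasing. By the rearrangement inequality, an optimal bijection between two such groups of leaves preserves their order. Its cost is the squared distance between the stored vectors.

To build $X_i$, take $\Theta$ and extend it at each $\ell\in\Lambda$ as follows, where $a=(i,\ell)$. The vertex $\ell$ stores $\xi(a)$. It also receives one further child for each point of $P_a$, and that child stores the point. All vertices other than the new pendant leaves have weight zero.

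The underlying tree $T$ is independent of $i$. It has polynomial order $n$ and height $h+4$. Multiplying all vertex weights by a small rational $\theta>0$ gives a tree sample. We state costs in units of $\theta^2$.

By Proposition 1, only alignments by automorphisms of $T$ matter. The root has at least two children, all with isomorphic subtrees. So it is the unique center and is fixed by every automorphism. An alignment therefore induces an arrangement. Below a vertex $\ell$ with column $(a_1,\dots,a_k)$, the pair $\{i,j\}$ contributes at least

$$\|\xi(a_i)-\xi(a_j)\|^2+\operatorname{cost}(P_{a_i},P_{a_j}). \tag{4}$$

*Solvable systems.* Take an arrangement whose columns are blocks. In a column given by the block $z$, match every $P_{a_i}$ optimally to $P_z$ and align the children accordingly. Keep all groups of pendant leaves in order. The point sets then contribute at most $2(8/L)+2(8/L)\le\eta$ for each pair. With Lemma 3,

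$$S^*\le|\Lambda|\binom k2(1+2\eta). \tag{5}$$

*Frustrated systems.* Consider a scattered column. For a linked pair, (4) is at least $1-\eta$. For any other pair it is at least $\beta-\eta$. Indeed, if a path of length at most $L$ joins the pair, then it contains a third color and Lemma 3 applies. Otherwise Lemma 5 gives the bound $4>\beta$.

By Lemma 4, the column costs at least

$$\binom k2(\beta-\eta)-(k-1)(\beta-1)=\binom k2(\alpha_k-\eta).$$

Consequently,

$$S^*\ge(1-\eta)\,|\Lambda|\binom k2(\alpha_k-\eta). \tag{6}$$

By (1), (5) and (6), the required gap holds with $c=\theta^2|\Lambda|\binom k2(1+2\eta)/k$.

Finally, suppose an algorithm returns $M$ with $F(M)\le(\alpha_k-\varepsilon)F^*$. Then $F(M)<1/(kn)<1/4$, so Proposition 1 lets us compute $F(M)$. Comparing it with $(\alpha_k-\varepsilon)c$ distinguishes the two cases. ■

### B. Proofs for Section V

*Proof of Lemma 1:* We use Petrank's theorem on bounded three-dimensional matching [12]. It provides constants $B$ and $p<1$ for which the following problem is NP-hard. The input is a set $U\subseteq[q]^3$ in which each value occurs at most $B$ times in each coordinate. One must distinguish the case that $U$ contains $q$ pairwise disjoint triples from the case that it contains at most $pq$. Here disjoint means different in every coordinate, and we may assume $q\ge2$.

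Choose $t$ with $\binom k3p^t\le\eta$ and put $h=t\binom k3$. Devote $t$ of the $h$ levels to each three-element set $I\subseteq[k]$. For a level $s$ devoted to $I$, fix a map $\varphi_s:[k]\to[3]$ that is bijective on $I$.

Let $\Lambda=[q]^h$. Each sequence $(u^1,\dots,u^h)\in U^h$ defines a block whose terminal of color $i$ is

$$\big(i,\;(u^1_{\varphi_1(i)},\dots,u^h_{\varphi_h(i)})\big).$$

The system has polynomial size, and its degrees are at most $\Delta=\max(k,B^h)$.

Suppose $u(1),\dots,u(q)\in U$ are pairwise disjoint. Then

$$\sigma_i(\ell_1,\dots,\ell_h)=\big(u(\ell_1)_{\varphi_1(i)},\dots,u(\ell_h)_{\varphi_h(i)}\big)$$

defines an arrangement whose columns are blocks.

Suppose instead that $U$ contains at most $pq$ pairwise disjoint triples. Fix an arrangement and a set $I$, and draw $\ell\in\Lambda$ uniformly. At a level $s$ devoted to $I$, form the triple of $s$-th digits of $\sigma_i(\ell)$, $i\in I$, ordered by $\varphi_s$. Given $\ell_1,\dots,\ell_{s-1}$, each of these digits is a permutation of $\ell_s$. The triple is thus uniform among $q$ pairwise disjoint triples, and it lies in $U$ with conditional probability at most $p$.

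If the terminals with colors in $I$ share a block, this event occurs at all $t$ levels devoted to $I$. That has probability at most $p^t$. A union bound over $I$ shows that the system is $\eta$-frustrated. ■

*Proof of Lemma 2:* Degrees are preserved by definition. A solving arrangement extends by $\sigma_i(\ell,\omega)=(\sigma_i(\ell),\pi_e(\omega))$, where $e$ joins the block chosen for $\ell$ to its terminal of color $i$.

Any arrangement of the lift projects to an arrangement of the original system. The $|\Omega|$ columns above a scattered column are scattered, because blocks project to blocks. So frustration is preserved.

A cycle in the lift projects to a closed non-backtracking walk of the same length. Such a walk contains a cycle, so the girth does not decrease.

Free groups are residually finite. Hence there is a finite group $\Omega$ with elements $\gamma_1,\dots,\gamma_{2\Delta}$ such that no nonempty reduced word of length at most $g$ in them equals the identity. Greedily give each edge $e$ a label $j(e)\in[2\Delta]$ so that adjacent edges have different labels. Put $\pi_e(\omega)=\omega\gamma_{j(e)}$. A cycle in this lift spells a reduced word equal to the identity, so its length exceeds $g$. ■

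*Proof of Lemma 3:* We attach reflections to the edges of $\Gamma$, compute their products along paths, and approximate them by permutations.

*Step 1: reflections.* For $A>0$, choose a basis $p_1,\dots,p_k$ of $\mathbb R^k$ with

$$\langle p_i,p_j\rangle=A+\tfrac12\delta_{ij},$$

and put $x_i=\sum_{j\ne i}p_j$. The vectors $x_i$ have equal norms, and $\|x_i-x_j\|=1$ for $i\ne j$.

Let $\nu_i\in\mathbb R^k$ be a unit vector orthogonal to all $p_j$ with $j\ne i$. Taking inner products with these $p_j$ shows that

$$p_i-\lambda x_i\in\mathbb R\nu_i,\qquad\lambda=\frac{A}{(k-1)A+1/2}. \tag{7}$$

Fix $A$ so large that $2+\lambda\ge\beta-\eta/2$.

Greedily label the edges of $\Gamma$ so that the edges of any path of length at most $L$ have distinct labels. A constant number $C=C(\Delta,L)$ of labels suffices. Let $\mathbb R^d=\mathbb R^k\oplus\mathbb R^C$, and let $f_e\in\mathbb R^C$ be the standard basis vector of the label of $e$.

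If the terminal of $e$ has color $i$, let $\rho_e$ be the reflection that exchanges $\nu_i$ and $f_e$. It fixes every vector orthogonal to both, in particular $x_i$.

*Step 2: products along a path.* Consider a path with edges $e_1,\dots,e_{2m}$, where $2\le2m\le L$, through terminals of colors $i_0,\dots,i_m$. Consecutive colors differ. Put

$$v_t=\rho_{e_{2t}}\cdots\rho_{e_1}x_{i_0}.$$

Define nonnegative numbers $w_t(l)$ by $w_0(i_0)=0$, $w_0(l)=1$ for $l\ne i_0$, and

$$w_t(i_t)=0,\qquad w_t(l)=w_{t-1}(l)+\lambda\,w_{t-1}(i_t)\quad(l\ne i_t).$$

We claim that

$$v_t\in\sum_lw_t(l)\,p_l+\operatorname{span}(f_{e_1},\dots,f_{e_{2t}}). \tag{8}$$

This holds for $t=0$. Assume it for $t-1$. Since $w_{t-1}(i_{t-1})=0$ and the labels are distinct, $v_{t-1}$ is orthogonal to $\nu_{i_{t-1}}$, $f_{e_{2t-1}}$ and $f_{e_{2t}}$. Hence $\rho_{e_{2t-1}}$ fixes $v_{t-1}$. The reflection $\rho_{e_{2t}}$ then replaces its component along $\nu_{i_t}$ by a multiple of $f_{e_{2t}}$. By (7), removing that component replaces $p_{i_t}$ by $\lambda x_{i_t}$. This proves (8).

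Since $v_t=\rho_{e_{2t}}v_{t-1}$ and $\rho_{e_{2t}}$ fixes $x_{i_t}$, we have $\|v_t-x_{i_t}\|=\|v_{t-1}-x_{i_t}\|$. Therefore

$$\|v_t-x_{i_t}\|^2-\|v_{t-1}-x_{i_{t-1}}\|^2=2\langle v_{t-1},\,p_{i_t}-p_{i_{t-1}}\rangle=w_{t-1}(i_t).$$

Summation gives

$$\|v_m-x_{i_m}\|^2=\sum_{t=1}^mw_{t-1}(i_t). \tag{9}$$

The first term is 1, and all terms are nonnegative. If at least three colors occur, let $t$ be the first index with $i_t\notin\{i_0,i_1\}$. The entry of color $i_t$ has not been reset before step $t$, so $w_{t-1}(i_t)\ge w_1(i_t)=1+\lambda$. In this case (9) is at least $2+\lambda$.

*Step 3: a finite lift.* We adapt the matching argument used to construct Haar measure [13, Ch. 1]. For $\tau>0$, let $\Omega\subset O(d)$ have maximum cardinality among the sets whose pairwise distances in operator norm are at least $\tau$. Compactness bounds this cardinality.

Fix $\rho\in O(d)$ and $E\subseteq\Omega$. Let $E'$ consist of the elements of $\Omega$ at distance less than $\tau$ from $E\rho$. The disjoint union $(\Omega\setminus E')\cup E\rho$ is again $\tau$-separated, so $|E'|\ge|E|$. By Hall's theorem, there are permutations $\pi_e$ of $\Omega$ with

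$$\|\pi_e(\omega)-\omega\rho_e\|<\tau\qquad(\omega\in\Omega).$$

As $\rho_e$ is an orthogonal involution, also $\|\omega-\pi_e(\omega)\rho_e\|<\tau$.

Take the lift defined by these permutations. For a terminal $a$ of color $i$, put $\xi(a,\omega)=\omega x_i$.

A path of length $2m\le L$ from $(a,\omega)$ to $(b,\omega')$ projects to a non-backtracking walk $e_1,\dots,e_{2m}$. By the girth assumption this walk is a path. The two estimates above give

$$\|\omega'-\omega\rho_{e_1}\cdots\rho_{e_{2m}}\|\le L\tau .$$

Thus $\|\xi(a,\omega)-\xi(b,\omega')\|$ differs from $\|v_m-x_{i_m}\|$ by at most $L\tau\|x_1\|$. Both are at most $2\|x_1\|$.

Choose $\tau$ so that their squares differ by at most $\eta/4$. Then replace the finitely many vectors $\omega x_i$ by rational vectors, changing squared distances by at most $\eta/4$. All three assertions now follow from Step 2, the first being the case $m=1$.

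There are at most $kC$ different reflections. The set $\Omega$, the permutations for these reflections and the rational vectors depend only on $k,\Delta,L,\eta$. They form a fixed finite table, so the construction takes polynomial time. ■

*Proof of Lemma 4:* Let $(a_1,\dots,a_k)$ be a scattered column. We show that its linked pairs form a forest on $[k]$.

Suppose they contain a cycle with vertex set $I$. Choose a linking path for each edge of the cycle. The union $Y$ of these paths is connected and has at most $kL$ edges, so it is a tree.

Let $i,j\in I$ be distinct and let $c\notin\{i,j\}$ be a color. The cycle contains a route from $i$ to $j$ that avoids $c$, and the linking paths along this route contain no terminal of color $c$. Hence the unique path from $a_i$ to $a_j$ in $Y$ uses only the colors $i$ and $j$.

Take distinct $i,j,l\in I$. Let $z$ be the node of $Y$ common to the three paths between $a_i$, $a_j$ and $a_l$. Every terminal on the leg from $z$ to $a_i$ has its color in $\{i,j\}\cap\{i,l\}=\{i\}$. The same reasoning applies to the other two legs. Since $z$ lies on all three legs, it must be a block.

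Consecutive terminals on a path have different colors, so each leg is a single edge. Thus $z$ contains $a_i$, $a_j$ and $a_l$, and the column is not scattered. ■

*Proof of Lemma 5:* Let $\mathbf e_u$, $u\in V$, be the standard basis of $\mathbb R^V$. Let $W$ consist of all points $L\mathbf e_u$ and all points $s\mathbf e_u+(L-s)\mathbf e_v$, where $uv$ is an edge and $s\in\{1,\dots,L-1\}$. Let $Q_u$ be $W$ with one additional copy of $L\mathbf e_u$, and put $P_u=(2/L)Q_u$.

If $u$ and $v$ are adjacent, move the additional point and each interior point of the edge $uv$ one step toward $L\mathbf e_v$. This turns $Q_u$ into $Q_v$ by $L$ moves of squared length 2. Hence $\operatorname{cost}(P_u,P_v)\le8/L$.

Now suppose $\operatorname{dist}(u,v)>L$. Define

$$g(o)=\min\{\operatorname{dist}(u,o),L\},\qquad\psi(w)=\sum_{o\in V}g(o)\,w_o .$$

We claim that $|\psi(w)-\psi(w')|\le\|w-w'\|^2$ for all $w,w'\in W$.

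If the supports are disjoint, then $\|w-w'\|^2\ge L^2$, while $\psi$ takes values in $[0,L^2]$. If the supports share a node $o$, then $|g-g(o)|\le1$ on both supports. The two vectors have integer entries and equal coordinate sums, so

$$|\psi(w)-\psi(w')|\le\|w-w'\|_1\le\|w-w'\|^2 .$$

Summing the claim over any bijection from $Q_u$ to $Q_v$ shows that its cost is at least $\psi(L\mathbf e_v)-\psi(L\mathbf e_u)=L^2$. After scaling, $\operatorname{cost}(P_u,P_v)\ge4$. ■
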